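# A Logarithmic Integral Determines the Minimax Risk of Linear Prediction with Limited Attribute Observation

Claude

*Autonomous unpublished manuscript*

**Abstract.** A learner that reads only $k$ of the $d$ attributes of each training example cannot drive its excess absolute or hinge risk to zero. Bullins, Hazan and Koren (2016) proved this and left the size of the obstruction open. We determine the minimax excess risk, up to absolute constants, for every budget $k<d$, every sample size $n\ge d^{16}$, and every attribute set in a family of Orlicz balls running from the Euclidean ball to the cube. A single formula covers all cases, and it depends on the attribute set only through a truncated logarithmic integral. When one attribute per example is withheld, the risk has order $1/d$ in the Euclidean ball, $1/(d\log\log d)$ in the sub-exponential ball, $1/(d\sqrt{\log d})$ in the sub-Gaussian ball, and $1/(d\log d)$ in the cube. It is $o(1/d)$ exactly when the attribute set satisfies the classical condition for quasi-analyticity. The upper bound deconvolves the unread attributes of an example using the attributes read from that same example. It holds for every convex Lipschitz loss. The lower bound holds against adaptive learners.

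## 1 Introduction

A standard motivation for learning from partial examples runs as follows (after Cesa-Bianchi et al., 2011):

> A hospital wants a linear score that predicts a disease from $d$ laboratory tests. Volunteers are plentiful, but none will sit through more than $k$ tests. The hospital decides which tests each volunteer takes.

How good a score can it learn? How much is lost if each volunteer refuses just one test?

Under the squared loss, two tests per volunteer suffice for consistency, because the risk involves only pairwise moments. Under the absolute and hinge losses, the risk depends on the joint law of all the attributes, which the observable marginals do not determine. Some excess risk then survives any amount of data. Bullins et al. (2016) call it the *precision limit*, and they ask for the gap between their upper and lower bounds on it to be closed.

We determine this limit and the rate at which it is approached. Suppose that each example satisfies $d^{-1}\sum_j\Psi(|x_j|)\le1$ for a growth function $\Psi$, and let $r=\min\{k,d-k\}$. For $n\ge d^{16}$, the minimax excess risk has order

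$$
\frac{1}{k\,K(\kappa)},\qquad\text{where}\qquad \kappa=\min\Big\{\frac{\log n}{r},\ \log\frac{ek}{r}\Big\} \tag{1}
$$

and

$$
K(s)=\sqrt{\min\{s,1\}}+\int_1^\infty\frac{\min\{\log\Psi(u),\,s\}}{u^2}\,du . \tag{2}
$$

The constants do not depend on $n$, $k$, $d$ or $\Psi$.

The case $\Psi(u)=u^2$, $n\to\infty$ gives $1/k$ and answers the question of Bullins et al. The formula also shows that $1/k$ is not a universal law. When most attributes are read, it can be beaten by an unbounded factor if and only if $\int_1^\infty u^{-2}\log\Psi(u)\,du$ diverges. This happens, for example, in the Lasso setting of bounded attributes and $\ell_1$-bounded weights.

**Related literature.** The observation model is due to Ben-David and Dichterman (1998). Cesa-Bianchi et al. (2011) and Hazan and Koren (2012) give algorithms for the squared loss. The latter also treat a nonsmooth loss, with a budget that holds only in expectation. The closest work is Bullins et al. (2016), reviewed in Section 2.3. Zhou et al. (2024) obtain excess risk $O(k^{-1/2})$ from marginals of order $k$ by polynomial approximation, a method that Wang et al. (2019) use for locally private learning.

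A second line of work concerns indirect observation in one dimension. The rates $1/k$ and $1/\sqrt{k\log n}$ appear in the estimation of binomial mixtures (Tian et al., 2017; Vinayak et al., 2019). Hiding a perturbation at high frequencies is the usual route to lower bounds in deconvolution (Carroll and Hall, 1988; Fan, 1991). Discarding frequencies at which an estimated characteristic function is small follows Neumann (1997). Those problems have independent noise, whereas our unread attributes may depend arbitrarily on everything else.

Finally, we use ideas from analysis and complexity theory. Beurling showed that a divergent logarithmic integral of the tails prevents a Fourier transform from vanishing on a set of positive measure (Koosis, 1988, Chapter VII). Lemma A.4 is a quantitative version, proved by spreading smallness in the manner of Borichev et al. (2004). Lemma A.5 adapts the product construction of Ingham (1934). Our hard instances are real-valued analogues of boundedly indistinguishable distributions (Bogdanov et al., 2016). Restricting their support while keeping their marginals equal parallels a step of Razborov and Sherstov (2010). We prove all the versions that we need.

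**Paper outline.** Section 2 sets up the problem. Section 3 states the results for unlimited data, and Section 4 gives the algorithms and finite-sample bounds. Section 5 evaluates the formula on standard attribute sets, and Section 6 lists what remains open. The proofs are in the supplement.

## 2 Preliminaries

### 2.1 Notation and assumptions

Fix $1\le k<d$ and let $r=\min\{k,d-k\}$. The letters $c$ and $C$ denote positive absolute constants, and $\asymp$ denotes equality up to such constants. For a measure $\sigma$, we write $\|\sigma\|$ for the total mass of $|\sigma|$. For a probability measure $\psi$ on $\mathbb R$, we write $\hat\psi(t)=\int e^{itz}\psi(dz)$.

**Assumption 1 (Attribute set).** The function $\Psi:[0,\infty)\to[0,\infty]$ is lower semicontinuous, $\Psi(0)=0$, $\Psi(1)=1$, and $v\mapsto\Psi(\sqrt v)$ is convex. Attributes and weights lie in

$$
\mathcal X=\Big\{x\in\mathbb R^d:\frac1d\sum_{j}\Psi(|x_j|)\le1\Big\},\qquad
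\mathcal W=\{w:|\langle w,x\rangle|\le1\text{ for all }x\in\mathcal X\}.
$$

Taking $\Psi(u)=u^2$ gives two Euclidean unit balls, after rescaling. Taking $\Psi(u)=u^2$ on $[0,1]$ and $\Psi=\infty$ beyond gives the cube and the $\ell_1$ ball.

The assumption implies that $\Psi$ is convex and nondecreasing, that $\Psi(bu)\le b^2\Psi(u)$ for $0<b\le1$, and that $\Psi(u)\ge u^2$ for $u\ge1$. The set $\mathcal X$ is therefore compact and convex. It is closed under permuting coordinates, changing their signs and shrinking them. It contains $[-1,1]^d$, and Jensen's inequality gives $\|x\|_2^2\le d$ on it. In particular, $\|w\|_2\le\|w\|_1\le1$ on $\mathcal W$.

**Assumption 2 (Loss).** For each label $y$, the function $\ell(\cdot,y)$ is convex and 1-Lipschitz on $\mathbb R$, and $\ell(0,\cdot)$ is bounded.

Our lower bounds concern the *absolute loss* $|s-y|$ with $y\in[-1,1]$ and the *hinge loss* $(\frac12-ys)_+$ with $y=\pm1$. The latter is half the usual hinge loss with weights in $2\mathcal W$. With margin 1, the loss would be linear on the whole range of predictions.

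The learner receives $n$ independent examples $(x,y)$ from an unknown law $P$. It sees every label and may read at most $k$ attributes of each example. Its queries may be randomized and may depend on everything seen so far. It outputs $\hat w\in\mathcal W$. With $L_P(w)=\mathbb E_P\,\ell(\langle w,x\rangle,y)$, the minimax excess risk is

$$
R_n=\inf_{\text{learners}}\ \sup_P\ \Big\{\mathbb E\,L_P(\hat w)-\min_{w\in\mathcal W}L_P(w)\Big\}.
$$

It is nonincreasing in $n$. The precision limit is $R_\infty=\lim_nR_n$.

### 2.2 The truncated logarithmic integral

For $s\ge0$, let $a(s)=\sup\{u:\Psi(u)\le e^s\}$. This function is nondecreasing, with $a(0)=1$, $a(s)\le e^{s/2}$ and $\Psi(a(s))\le e^s$. By Fubini's theorem, (2) becomes

$$
K(s)=\sqrt{\min\{s,1\}}+\int_0^s\frac{dv}{a(v)} . \tag{3}
$$

Thus $K$ is concave and increasing, with $K(0)=0$ and $K(s)\le1+s$.

### 2.3 Learning with nonsmooth losses: A review

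The natural approach estimates $\langle w,x\rangle$ from about $k$ sampled attributes and evaluates a subgradient of the loss at the estimate. The estimation error has order $k^{-1/2}$, and Bullins et al. (2016) show that this precision is attainable in the Euclidean setting. Their lower bounds use pairs of distributions that the learner cannot tell apart. These bounds fall short of $k^{-1/2}$ by a polynomial factor for the absolute loss and by an exponential factor for the hinge loss.

## 3 The precision limit

### 3.1 The limit for every budget and attribute set

**Theorem 3.1 (Precision limit).** *Under Assumption 1, for the absolute and hinge losses and all $1\le k<d$,*

$$
R_\infty\asymp\frac1{k\,K(\log(ek/r))}.
$$

*The upper bound holds for every loss satisfying Assumption 2.*

For $k\le d/2$ the argument of $K$ equals 1, so the shape of $\mathcal X$ is irrelevant. For larger budgets there is a dichotomy.

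**Corollary 3.2 (Quasi-analytic dichotomy).** *Fix $\Psi$ and either loss, and let $I=\int_1^\infty u^{-2}\log\Psi(u)\,du$.*

1. *If $I<\infty$, then $c/\{(1+I)k\}\le R_\infty\le C/k$ for all $k<d$.*
2. *If $I=\infty$, then along any sequence of pairs $(k,d)$, we have $kR_\infty\to0$ if and only if $k/d\to1$.*

### 3.2 Where the integral comes from

The following picture is informal and is not used in the proofs.

Write the loss as a superposition of waves $e^{it\langle w,x\rangle}$. A kink gives frequency $t$ a weight of about $t^{-2}$. Let $\psi$ be the empirical distribution of the terms $w_jx_j$ *within one example*. Omitting $r$ random terms damps the wave by about $|\hat\psi(t)|^r$.

The learner can estimate $\hat\psi(t)$ from the terms it reads and undo the damping, provided two conditions hold. The resulting variance must be affordable, which requires $|\hat\psi(t)|^r\ge n^{-c}$. The estimate must also be reliable, which requires $|\hat\psi(t)|\ge(r/k)^{c}$. Together these say that $|\hat\psi(t)|\ge e^{-c\kappa}$.

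The error is then the $t^{-2}dt$-measure of the remaining frequencies. Light tails keep a characteristic function from becoming small too soon, and $K$ measures this effect.

## 4 Learning a predictor from data

### 4.1 Estimation algorithms

Both algorithms estimate $e^{it\langle w,x\rangle}$ from a partial example. The first is used when $\kappa<\kappa_0$ and the second when $\kappa\ge\kappa_0$, where $\kappa_0$ is a large absolute constant.

**Algorithm 1 (Gradient descent with product estimates).** Set

$$
\rho=\max\{r,\log k\},\qquad M=\frac{k^2}{9e^6\rho},\qquad \Lambda=\sqrt{M\min\{\rho,\tfrac14\log n\}} .
$$

The Jackson kernel provides a random variable $U\in[-\pi,\pi]$ whose density is a trigonometric polynomial of degree at most $\Lambda$ and which satisfies $\mathbb E|U|\le C/\Lambda$ (DeVore and Lorentz, 1993, Chapter 7). Let $\ell'(\cdot,y)$ be the right derivative of the loss on $[-\pi,\pi)$, extended periodically. Define

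$$
\varphi_y(s)=\mathbb E\,\ell'(s+U,y)=\sum_{t\in\mathbb Z,\ |t|\le\Lambda}c_t(y)e^{its}.
$$

Start at $w=0$, and process each example $(x,y)$ as follows.

1. Take the weights $\omega_j$ that Lemma A.1 assigns to $w$. Draw independent Bernoulli variables $I_j$ with means $q_j=M\omega_j/(1+M\omega_j)$.
2. If $\sum_jI_j\ge k$, set $\hat\varphi=0$. Otherwise read the attributes with $I_j=1$ and set
$$
\hat\varphi=\operatorname{Re}\sum_tc_t(y)Z_t,\qquad Z_t=\prod_{j:I_j=1}\Big(1+\frac{e^{itw_jx_j}-1}{q_j}\Big).
$$
3. Read $x_j$ at an independent uniform index $j$, and set $g=d\,\hat\varphi\,x_j\,e_j$. Replace $w$ by the Euclidean projection onto $\mathcal W$ of $w-g/\sqrt{3d^3n^{5/4}}$.

Output the average of the $n$ iterates at which gradients were estimated.

The product $Z_t$ applies Horvitz–Thompson weighting to each factor of the wave.

**Algorithm 2 (Deconvolution within each example).** Here $\kappa>1$, so $k>d/2$ and $r=d-k$. Set $\delta=\frac12e^{-\kappa/16}$.

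1. For each example, draw a uniform $r$-subset $D\subset[d]$ and independent uniform signs $\epsilon_1,\dots,\epsilon_d$. Read the attributes outside $D$.
2. For a candidate $w$, let $J=\{j:|w_j|\le2/d\}$ and $m=|J|\ge d/2$. Split $J$ into $A=\{j\in J:\epsilon_j=1\}$ and $B=J\setminus A$.
3. For $t\in\mathbb R$, write $u_j=e^{itw_jx_j}$ and $\alpha=\frac2m\sum_{j\in A}u_j$. If $D\subset B$ and $|\alpha|\ge\delta$, set
$$
Z'_t=\binom dr\,r\Big(\frac\alpha{48}\Big)^r\prod_{j\notin B}u_j\int_0^1v^{r-1}\prod_{j\in B\setminus D}\Big(u_j-\frac{v\alpha}{48}\Big)dv .
$$
Otherwise set $Z'_t=0$. This uses no attribute in $D$.
4. Extend $\ell(\cdot,y)-\ell(0,y)$ from $[-1,1]$ linearly to zero at $\pm2$, and by zero beyond. Write the extension as $\int\beta_y(t)e^{its}dt$. Let $F(w)$ be $\operatorname{Re}\int\beta_y(t)Z'_t\,dt$, clipped to $[-n^{3/8},n^{3/8}]$.

Output a minimizer of the sample average of $F(w)$ over a minimal $d^{-2}$-net of $\mathcal W$, in the norm whose unit ball is $\mathcal W$.

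### 4.2 Minimax excess risk

Assumptions 1 and 2 are in force throughout, and $\kappa$ is given by (1).

**Theorem 4.1.** *If $n\ge d^7$, then for every $P$ the expected excess risk of Algorithm 1 is at most $C/(k\sqrt{\min\{\kappa,1\}})$.*

**Theorem 4.2.** *If $n\ge d^{16}$ and $\kappa\ge\kappa_0$, then for every $P$ the expected excess risk of Algorithm 2 is at most $C/(kK(\kappa))$.*

**Theorem 4.3.** *If $n\ge d$, then $R_n\ge c/(kK(\kappa))$ for the absolute and hinge losses.*

**Corollary 4.4 (Minimax rate).** *For the absolute and hinge losses, all $1\le k<d$ and all $n\ge d^{16}$,*

$$
R_n\asymp\frac1{k\,K(\kappa)}.
$$

*The upper bound holds for every loss satisfying Assumption 2.*

Algorithm 2 chooses its attributes uniformly at random, while Theorem 4.3 permits any adaptive strategy. When $\kappa\ge\kappa_0$ and $n\ge d^{16}$, the freedom to choose attributes is therefore worth only a constant factor.

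## 5 Application to standard attribute sets

The table evaluates (3) in five cases. Its last column gives the order of $R_n$ for large $d$ when $k=d-1$ and $n\ge d^{16}$.

| Attribute set | $\Psi(u)$ | $K(s)$ for $s\ge1$ | One attribute withheld |
|---|---|---|---|
| Euclidean ball | $u^2$ | $\asymp1$ | $1/d$ |
| $\ell_p$ ball, $p\ge2$ | $u^p$ | $\asymp\min\{p,s\}$ | $1/(d\min\{p,\log d\})$ |
| Sub-exponential | $\propto\cosh u-1$ | $\asymp\log(es)$ | $1/(d\log\log d)$ |
| Sub-Gaussian | $\propto e^{u^2}-1$ | $\asymp\sqrt s$ | $1/(d\sqrt{\log d})$ |
| Cube | $\infty$ for $u>1$ | $\asymp s$ | $1/(d\log d)$ |

For the cube, Corollary 4.4 has three regimes:

$$
R_n\asymp
\begin{cases}
k^{-1}\sqrt{r/\log n}, & \log n\le r,\\
k^{-1}\,r/\log n, & r\le\log n\le r\log(ek/r),\\
k^{-1}/\log(ek/r), & \log n\ge r\log(ek/r).
\end{cases}
$$

The first regime is the same for every $\Psi$. In the last, $1/R_n\asymp d\log\frac d{d-k}$. This is the order of the time a coupon collector needs to see $k$ of $d$ coupons.

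## 6 Discussion

We have characterized the cost of unread attributes jointly in the budget, the dimension, the sample size and the shape of the attribute set. Three questions remain.

First, the exponent 16 is not optimized, and we do not treat small samples, where ordinary estimation error also matters. Second, Algorithm 2 searches an exponentially large net, and we do not know whether its rate is attainable in polynomial time. Third, our lower bound concerns linear predictors and two losses with a kink. Smooth losses, or predictors allowed to be nonlinear, may have different rates.

# Supplement

## A Proofs and derivations

### A.1 Main results

**Proof of Theorem 4.1.** Fix $w$ and $(x,y)$, and put $s=\langle w,x\rangle$. Define $Z_t$ by its formula whether or not $\sum_jI_j<k$.

The factors $1+I_j(e^{itw_jx_j}-1)/q_j$, for $w_j\neq0$, are independent. They have means $e^{itw_jx_j}$ and variances at most $t^2w_j^2x_j^2/(M\omega_j)$. By Lemma A.1,

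$$
\mathbb EZ_t=e^{its},\qquad \mathbb E|Z_t|^2\le e^{t^2/M}\le\min\{e^\rho,n^{1/4}\}\quad\text{for }|t|\le\Lambda .
$$

Since $|\varphi_y|\le1$ and $\Lambda\le k$, Parseval's identity gives $\sum_t|c_t(y)|\le\sqrt{3k}$. Lemma A.2 and the Cauchy–Schwarz inequality then yield

$$
|\mathbb E\hat\varphi-\varphi_y(s)|\le\sqrt{3k}\,e^{-3\rho+\rho/2}\le 2k^{-2},\qquad \mathbb E\hat\varphi^2\le3kn^{1/4}.
$$

Hence $\mathbb Eg=(\mathbb E\hat\varphi)x$ and $\mathbb E\|g\|_2^2\le3d^3n^{1/4}$.

For $s,s'\in[-1,1]$ and any real $u$,

$$
\ell'(s+u,y)(s-s')\ge\ell(s,y)-\ell(s',y)-2|u|.
$$

For $|u|\le2$, this follows from the subgradient inequality at $s+u$ and the Lipschitz property. For $|u|>2$, the left side is at least $-2$ and the right side is at most $-2$. Averaging over $U$ and over the example shows that, for any $w^*\in\mathcal W$,

$$
\mathbb E\langle g,w-w^*\rangle\ge L_P(w)-L_P(w^*)-C/\Lambda-4k^{-2}.
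$$

Projected gradient descent from $0$ with step size $\eta$ satisfies

$$
\sum_i\langle g_i,w_i-w^*\rangle\le\frac{\|w^*\|_2^2}{2\eta}+\frac\eta2\sum_i\|g_i\|_2^2
$$

(Zinkevich, 2003). By convexity of $L_P$, the expected excess risk is at most

$$
C/\Lambda+4k^{-2}+\sqrt3\,d^{3/2}n^{-3/8}.
$$

The last two terms are $O(1/k)$. Since $\log k\le\log n$, we also have

$$
1/\Lambda\le Ck^{-1}\max\{1,\sqrt{r/\log n}\}=C\big/\big(k\sqrt{\min\{\kappa,1\}}\big). \qquad\square
$$

**Proof of Theorem 4.2.** Fix $w$, $(x,y)$ and $t$. Define

$$
f(t)=\frac1m\sum_{j\in J}u_j,\qquad\Delta=\frac1m\sum_{j\in J}\epsilon_ju_j,\qquad H=e^{m|\Delta|^2/16}.
$$

Then $\alpha=f(t)+\Delta$ and $\sum_{j\in B}u_j=\frac m2(\alpha-2\Delta)$.

The real and imaginary parts of $\sqrt m\,\Delta$ are 1-sub-Gaussian, and any such variable $X$ has $\mathbb Ee^{X^2/4}\le\sqrt2$. By Cauchy–Schwarz, $\mathbb EH^2\le\sqrt2$.

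*Step 1: a product bound.* Let $Q(v)=\prod_{j\in B}(u_j-v\alpha/48)$. For $|u|=1$ and $b\in\mathbb C$,

$$
|u-b|\le\exp\{(|u-b|^2-1)/2\}=\exp\{-\operatorname{Re}(b\bar u)+|b|^2/2\}.
$$

Suppose that $|v|\le\frac32$ and $\operatorname{Re}v\ge\frac34|v|$. Then

$$
\log|Q(v)|\le\frac{m|v|}{96}\Big\{-\tfrac34|\alpha|^2+2|\alpha||\Delta|+\tfrac1{32}|\alpha|^2\Big\}.
$$

Using $2|\alpha||\Delta|\le\frac14|\alpha|^2+4|\Delta|^2$, we obtain

$$
|Q(v)|\le H\exp\{-m|v||\alpha|^2/384\}. \tag{4}
$$

Omitting $r$ factors changes the linear part of the exponent by at most $r|v\alpha|/48\le r$. So the product over $B\setminus D$ obeys (4) with an extra factor $e^r$.

*Step 2: bias at one frequency.* Taylor's formula about $v=1$ gives

$$
Q(0)=\sum_{i<r}\frac{(-1)^iQ^{(i)}(1)}{i!}+r\Big(\frac\alpha{48}\Big)^r\sum_{D\subset B,\,|D|=r}\int_0^1v^{r-1}\prod_{j\in B\setminus D}\Big(u_j-\frac{v\alpha}{48}\Big)dv .
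$$

Multiply by $\prod_{j\notin B}u_j$. The left side becomes $e^{it\langle w,x\rangle}$. When $|\alpha|\ge\delta$, the last term becomes $\mathbb E[Z'_t\mid\epsilon]$. In that case, Cauchy's estimate on $|v-1|=\frac12$, where (4) applies, bounds the first sum by $2^rHe^{-m\delta^2/768}$.

If $|f(t)|>2\delta$, then $\Pr(|\alpha|<\delta)\le\Pr(|\Delta|>\delta)\le\sqrt2e^{-m\delta^2/8}$.

From $\kappa_0\le\kappa\le\log(ek/r)$ we get

$$
m\delta^2\ge\frac d8\Big(\frac r{ed}\Big)^{1/8}\ge\frac{\sqrt{rd}}{10},\qquad r\le e^{(1-\kappa_0)/2}\sqrt{rd}.
$$

For large $\kappa_0$ the factor $2^r$ is therefore absorbed, and

$$
|\mathbb EZ'_t-e^{it\langle w,x\rangle}|\le\mathbf 1\{|f(t)|\le e^{-\kappa/16}\}+Ce^{-c\sqrt d}. \tag{5}
$$

*Step 3: total bias.* The extended loss is continuous and supported in $[-2,2]$, and its derivative has total variation at most $C$. Hence $|\beta_y(t)|\le C/(1+t^2)$.

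Let $\psi$ be the empirical law of $(dw_jx_j/4)_{j\in J}$. These numbers have modulus at most $|x_j|/2$, so $\int\Psi(|z|)\,d\psi\le d/(4m)\le1$. Moreover, $f(t)=\hat\psi(4t/d)$. Lemma A.4 and the concavity of $K$ give

$$
\int_{\{|f|\le e^{-\kappa/16}\}}\frac{dt}{t^2}\le\frac C{dK(\kappa/16)}\le\frac{16C}{dK(\kappa)}.
$$

Combine this with (5) and $K(\kappa)\le2\log(ed)$. Before clipping, $F(w)$ estimates $\ell(\langle w,x\rangle,y)-\ell(0,y)$ with bias at most $C/(dK(\kappa))$.

*Step 4: fluctuations.* By Step 1 and $\int_0^\infty v^{r-1}e^{-bv}dv=(r-1)!\,b^{-r}$, a nonzero $Z'_t$ satisfies

$$
|Z'_t|\le\binom dr\,r!\,e^rH\Big(\frac8{m|\alpha|}\Big)^r\le H\Big(\frac{16e}\delta\Big)^r\le He^{\kappa r/8}\le Hn^{1/8},
$$

provided $\kappa_0\ge80$. By Minkowski's inequality, the unclipped estimate has second moment at most $Cn^{1/4}$. Clipping therefore adds bias at most $Cn^{-1/8}$.

The net has at most $(3d^2)^d$ points, and one of them has excess risk at most $d^{-2}$. By Hoeffding's maximal inequality, the expected largest deviation of the sample averages over the net is at most $Cn^{-1/8}\sqrt{d\log d}$. For $n\ge d^{16}$, all these terms are at most $C/(dK(\kappa))$. $\square$

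**Proof of Theorem 4.3.** Let $N=k+r-1\le d-1$. Take $\sigma,\mu,h$ and $C_1$ from Lemma A.6, and write $\xi=\sum_{j\le N}z_j-\mu$.

*Step 1: two distributions.* Identify $\mathbb R^N$ with the first $N$ coordinates, and let $\mathbf 1$ be its all-ones vector. Let $b$ and $b'$ be the largest numbers with $b\mathbf 1\in\mathcal X$ and $b'e_{N+1}\in\mathcal X$. Averaging coordinates and setting coordinates to zero both preserve $\mathcal X$. Hence $\mathbf 1/(Nb)$ and $e_{N+1}/b'$ belong to $\mathcal W$.

On the support of $\sigma$ we have $bz/4\in\mathcal X$. If $k\le d/2$, this holds because $z\in[-1,1]^N$. Otherwise $N=d-1$, so $b^2\le\Psi(b)\le2$, and it follows from $\sum_j\Psi(|z_j|)\le2N$.

Let $\varepsilon=1/\{8(4+C_1)\}$. For $\theta=\pm1$, define $P_\theta$ as follows. With probability $2/3$, take $x=\frac34b\mathbf 1$. Otherwise draw $(z,\zeta)\in\mathbb R^N\times\{\pm1\}$ from $(|\sigma|+\theta\zeta\sigma)/(2\|\sigma\|)$ and take

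$$
x=\tfrac34b\mathbf 1+\varepsilon b\Big(z-\frac\mu N\mathbf 1\Big)+\tfrac18\zeta b'e_{N+1}.
$$

The middle term lies in $\frac18\mathcal X$, so $x\in\mathcal X$.

The label is independent of $x$. For the absolute loss, set $y=\frac12$. For the hinge loss, set $\Pr(y=1)=\frac23$. In both cases,

$$
\mathbb E_y\,\ell(s,y)\ge\ell_0+\ell_1|s-\tfrac12|,\qquad\text{with equality for }s\ge-\tfrac12, \tag{6}
$$

where $(\ell_0,\ell_1)$ is $(0,1)$ or $(\frac13,\frac13)$, respectively.

*Step 2: no predictor is good for both.* Put $\gamma=2\varepsilon/(3N)$ and $w^\circ=2\cdot\mathbf 1/(3Nb)$. Then $\langle w^\circ,x\rangle$ equals $\frac12$ on the first component of $P_\theta$ and $\frac12+\gamma\xi$ on the second.

Let $\Phi(w)=\mathbb E|\langle w,x\rangle-\frac12|$ under $\frac12(P_++P_-)$. This function is convex and ignores the coordinates beyond $N+1$. It is invariant under permuting the first $N$ coordinates and under changing the sign of coordinate $N+1$. So for every $w$ there is a real $t$ with $\Phi(w)\ge\Phi(tw^\circ)$. Since $|\langle w^\circ,x\rangle|\le1$,

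$$
\Phi(tw^\circ)\ge\tfrac23\cdot\tfrac12|t-1|+\tfrac13\big(\gamma\,\mathbb E|\xi|-|t-1|\big)=\tfrac\gamma3\,\mathbb E|\xi| .
$$

Now consider $w_\theta=w^\circ-8\gamma h\theta\,e_{N+1}/b'$. It lies in $\mathcal W$ because $8\gamma h\le\frac13$. On the second component it predicts $\frac12+\gamma(\xi-\theta\zeta h)$, which is nonnegative because $|\gamma\xi|\le\frac1{12}$. Pointwise,

$$
|\xi|-|\xi-\theta\zeta h|\ge h\,\theta\zeta\operatorname{sign}\xi-2h\,\mathbf 1\{|\xi|<h\}.
$$

By Lemma A.6(c), the right side has mean at least $ch$ on the second component of $P_\theta$. Together with (6), this gives, for every $w$,

$$
\sum_{\theta=\pm1}\{L_{P_\theta}(w)-L_{P_\theta}(w_\theta)\}\ge c\gamma h\ge\frac{c'}{kK(\kappa)} . \tag{7}
$$

*Step 3: the learner cannot tell them apart.* Change the law of one example from $P_+$ to $P_-$. Condition on the labels, the other examples and the learner's randomness. The learner is then a deterministic strategy making at most $k$ queries to this example. The difference between the two laws of its transcript is the image of the signed measure $\zeta\sigma/(3\|\sigma\|)$.

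Both parts of the Jordan decomposition of $\sigma$ are exchangeable. For each fixed $\zeta$, we may therefore answer successive queries to new $z$-coordinates by $z_1,z_2,\dots$ without changing this image.

Transcripts that never query coordinate $N+1$ receive cancelling contributions from $\zeta=\pm1$. All other transcripts are determined by $(\zeta,z_1,\dots,z_{k-1})$. By Lemma A.6(b), the total variation distance is at most $1/(3n)$.

Changing all $n$ examples in turn shows that the two laws of $\hat w$ are within distance $1/3$. They thus have a common part of mass at least $2/3$. Excess risks are nonnegative, so integrating (7) over this common part proves the theorem. $\square$

**Proof of Corollary 4.4.** If $\kappa<\kappa_0$, then $K(\kappa)\le(1+\kappa_0)\sqrt{\min\{\kappa,1\}}$, and Theorem 4.1 gives the upper bound. Otherwise Theorem 4.2 gives it. The lower bound is Theorem 4.3. $\square$

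**Proof of Theorem 3.1 and Corollary 3.2.** For the theorem, let $n\to\infty$ in Corollary 4.4. For the corollary, note that $K(s)$ is finite and at least 1 for $s\ge1$, and that it increases to $1+I$. Also, $\log(ek/r)\to\infty$ if and only if $k/d\to1$. $\square$

### A.2 Auxiliary lemmas

**Lemma A.1 (Sampling weights).** *For each $w\in\mathcal W$ there are $\omega_j\ge0$, positive exactly when $w_j\ne0$, such that $\sum_j\omega_j\le1$ and*

$$
\sum_{j:w_j\neq0}w_j^2x_j^2/\omega_j\le1\quad\text{for all }x\in\mathcal X .
$$

*Proof.* The set $\mathcal V=\{(x_j^2)_j:x\in\mathcal X\}$ is compact and convex by Assumption 1. Let $v^*$ maximize $\sum_j|w_j|\sqrt{v_j}$ over $\mathcal V$. The maximum is at most 1.

If $w_j\ne0$ then $v_j^*>0$, since otherwise the objective would have infinite slope toward the all-ones vector. First-order optimality gives

$$
\sum_{j:w_j\ne0}|w_j|v_j\big/\sqrt{v_j^*}\le\sum_j|w_j|\sqrt{v_j^*}\le1\quad\text{for all }v\in\mathcal V .
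$$

Take $\omega_j=|w_j|\sqrt{v_j^*}$. $\square$

**Lemma A.2 (Budget).** *In Algorithm 1, $\Pr(\sum_jI_j\ge k)\le e^{-6\rho}$.*

*Proof.* Let $b=9e^6$. If $k\le d/2$, then $\rho=k$ and $\sum_jq_j\le M=k/b$. The probability is at most $(k/b)^k/k!\le(e/b)^k\le e^{-6\rho}$.

If $k>d/2$, put $p=\rho/d\le\frac12$, and note that $d/M\ge bp$. By Jensen's inequality, the average of the $q_j$ is at most $M/(M+d)$. Markov's inequality for $b^{\sum_jI_j}$ and the AM–GM inequality bound the probability by

$$
b^{-k}\Big(\frac{d+bM}{d+M}\Big)^d\le b^r\Big(\frac{1+p}{1+bp}\Big)^d .
$$

The function $p\mapsto\log\frac{1+bp}{1+p}$ is concave, vanishes at 0, and exceeds $\log(b/3)$ at $\frac12$. It is therefore at least $2p\log(b/3)$. So the probability is at most $b^\rho(b/3)^{-2\rho}=e^{-6\rho}$. $\square$

In the next two lemmas, $\psi$ is a probability measure with $\int\Psi(|z|)\,d\psi\le1$, and $c_*=1/160$.

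**Lemma A.3 (Spreading of smallness).** *Let $I$ be a closed interval of length $l$. Suppose that $|\hat\psi|\le e^{-s}$ on a subset of $I$ of measure at least $\theta l$, where $0<\theta\le1$. Put $H=\log(e/\theta)$. If $s/H\ge1/c_*$ and $l\,a(s)\le c_*s/H$, then $|\hat\psi|\le e^{-c_*s/H}$ on the concentric interval $3I$.*

*Proof.* Let $g(t)=\int_{|z|\le a(s)}e^{itz}d\psi$. Markov's inequality gives $|g-\hat\psi|\le e^{-s}$ on $\mathbb R$. The function $g$ is entire, and $|g|\le e^{5la(s)}$ on the disc of radius $5l$ about the midpoint of $I$.

Rescale this disc to the unit disc. The set $\{t\in I:|\hat\psi(t)|\le e^{-s}\}$ becomes a compact set $E\subset[-0.1,0.1]$ with $|E|\ge\theta/5$, and $3I$ becomes $[-0.3,0.3]$. Consider the Green potential

$$
V(z)=\frac1{|E|}\int_E\log\Big|\frac{1-tz}{z-t}\Big|\,dt .
$$

It is continuous on the closed disc, harmonic off $E$, and zero on the circle. It satisfies $V\le\log(2.2e/|E|)\le4H$ throughout the disc, and $V\ge\log(0.97/0.4)\ge\frac12$ on $[-0.3,0.3]$.

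The function $\log|g|-5la(s)+(s-1)V/(4H)$ is subharmonic off $E$, and it is nonpositive on $E$ and on the circle. By the maximum principle it is nonpositive on the disc. So on $3I$,

$$
\log|g|\le\frac{5c_*s}H-\frac{s-1}{8H}\le-\frac s{32H}.
$$

Hence $|\hat\psi|\le2e^{-s/(32H)}\le e^{-c_*s/H}$ there. $\square$

**Lemma A.4 (Frequencies at which $\hat\psi$ is small).** *For $s\ge1$ and $E=\{t:|\hat\psi(t)|\le e^{-s}\}$,*

$$
\int_E\frac{dt}{t^2}\le\frac C{K(s)} .
$$

*Proof.* Fix $T\ge1$ with $\theta=|E\cap[0,T]|/T>0$, and put $H=\log(2e/\theta)$. We first show that

$$
K(s)\le CHT. \tag{8}
$$

If $s<H/c_*$, this follows from $K(s)\le1+s$. Otherwise let $s_j=c_*^js$, and let $j_1$ be the last index with $s_j\ge H/c_*$. For $0\le j\le j_1$, set

$$
l_j=\min\Big\{T,\ \frac{c_*s_j}{Ha(s_j)}\Big\}.
$$

Let $j_0$ be the last index with $l_j>\sum_{i<j}l_i$. The index $0$ has this property, so $j_0$ exists.

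At most $2T/l_{j_0}$ subintervals of length $l_{j_0}$ cover $[0,T]$. In one of them, say $I$, the set $E$ has density at least $\theta/2$. Lemma A.3 at level $s_{j_0}$ gives $|\hat\psi|\le e^{-s_{j_0+1}/H}$ on $3I$.

We extend this interval to the left for $j=j_0+1,\dots,j_1$. Before step $j$, the bound $e^{-s_j/H}$ holds on an interval of length

$$
3l_{j_0}+\sum_{j_0<i<j}l_i\ \ge\ \sum_{i<j}l_i\ \ge\ l_j .
$$

Apply Lemma A.3 to its leftmost part of length $l_j$, with density 1 and level $s_j/H$. The hypotheses hold because $a(s_j/H)\le a(s_j)$. The interval extends left by $l_j$, and the bound becomes $e^{-s_{j+1}/H}$.

The final interval cannot contain $0$, since $\hat\psi(0)=1$. Hence $\sum_{j\ge j_0}l_j<T$. By the choice of $j_0$, every $l_j$ is less than $T$ and $\sum_jl_j<2T$. Using (3) and $s_{j_1}<H/c_*^2$,

$$
K(s)\le1+s_{j_1}+\sum_{j=1}^{j_1}\frac{s_{j-1}}{a(s_j)}\le1+\frac{H}{c_*^2}+\frac{2HT}{c_*^2}.
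$$

This proves (8), which rearranges to $|E\cap[0,T]|\le2eTe^{-cK(s)/T}$.

Jensen's inequality gives $\int z^2d\psi\le1$, so $|\hat\psi|\ge\frac12$ on $[-1,1]$. Thus $E$ misses $[-1,1]$. It is also symmetric, and therefore

$$
\int_E\frac{dt}{t^2}\le C\sum_{T=2,4,8,\dots}\frac{e^{-cK(s)/T}}T\le\frac C{K(s)}. \qquad\square
$$

**Lemma A.5 (A law that hides high frequencies).** *For every $\kappa>0$ there is a compactly supported probability measure $\psi$ such that*

$$
\psi(|z|>a(l-1))\le e^{-12l}\quad\text{for all integers }l\ge1,
$$

$$
|\hat\psi(t)|\le e^{-12\kappa}\quad\text{for }|t|\ge C_2K(\kappa),
$$

*where $C_2\ge1$ is absolute. If $\kappa\le1$, then $\psi$ is supported in $[-1,1]$.*

*Proof.* For $\kappa\le1$, take the uniform law on $[-1,1]$. Then $\hat\psi(t)^2=\sin^2t/t^2\le(1+t^2/3)^{-1}$. This is at most $e^{-24\kappa}$ once $t^2\ge3e^{24}\kappa$.

For $\kappa>1$, let $F(z)=\int_{|z|}^\infty u^{-3}\sin^4u\,du$. This function is positive, bounded, even and decreasing in $|z|$, with $F(z)\le1/(2z^2)$. Since $F'(z)=-\sin z\,(\sin z/z)^3$, its Fourier transform is supported in $[-4,4]$.

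Let $m=\lceil\kappa\rceil$, and for $b\ge1$ consider the density

$$
p(z)\propto\prod_{i=0}^{m-1}F(bz/a(i)).
$$

Its Fourier transform vanishes for $|t|\ge4b\sum_{i<m}1/a(i)$, and hence for $|t|\ge4bK(\kappa)$.

Fix $1\le l\le m$, and let $q$ be the value at $z=1$ of the product of the factors with $i\ge l$. By monotonicity, the unnormalized mass of $(a(l-1),\infty)$ is at most

$$
qF(b)^{l-1}\int_1^\infty F(bz)\,dz\le \frac{qF(b)^{l-1}}{2b^2}.
$$

The unnormalized mass of $(0,1/b)$ is at least $qF(1)^l/b$. So the probability under $p$ that $|z|>a(l-1)$ is at most $(2bF(1))^{-l}$. For a large absolute $b$, this is at most $e^{-13l}$.

Let $\psi$ be the law of $z\sim p$ clipped to $[-a(m-1),a(m-1)]$. Clipping changes the Fourier transform by at most $2e^{-13m}\le e^{-12\kappa}$, and it makes the tail bound hold for every $l$. $\square$

**Lemma A.6 (A signed measure with negligible marginals).** *Let $n\ge d$, $N=k+r-1$ and $S(z)=\sum_{j\le N}z_j$. There are a nonzero permutation-invariant real signed measure $\sigma$ on $\mathbb R^N$ and numbers $\mu,h$, with $|\mu|\le C_1N$ for an absolute $C_1$ and $c/K(\kappa)\le h\le N$, such that the following hold.*

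*(a) The measure $\sigma$ is supported in $\{\sum_j\Psi(|z_j|)\le2N\}$, and also in $[-1,1]^N$ if $k\le d/2$.*

*(b) Its marginal on $k-1$ coordinates has norm at most $\|\sigma\|/n$.*

*(c) $\Gamma_\mu(\sigma):=\int\operatorname{sign}(S-\mu)\,d\sigma-2|\sigma|(|S-\mu|<h)\ge c\|\sigma\|$.*

*Proof.* Note that $k\le N<2k$. Let $N_0$ be a large absolute constant.

If $N\le N_0$, take $\sigma=\pm(\delta_1-\delta_0)^{\otimes N}$, $\mu=\frac12$ and $h=\frac14$. All proper marginals vanish, $\|\sigma\|=2^N$, and $\Gamma_\mu(\sigma)=2$ for one choice of sign. Also $K(\kappa)\ge c$, so the lemma holds.

Now let $N>N_0$. Take $\psi$ from Lemma A.5, and put $\lambda=C_2K(\kappa)$ and $\eta=e^{-12\kappa}$. Then $1/N\le\lambda\le C\log(eN)$. The tail bound and $a(l)\le e^{l/2}$ give $\int|z|\,d\psi\le2$.

*Step 1: a measure satisfying (c).* Take a nonzero, nonnegative smooth function $\phi$ supported in $[1,2]$. Let $G(\xi)=\int t\phi(t)\sin(t\xi)\,dt$, normalized so that $\int|G|=1$. This is a Schwartz function of the form $G(\xi)=\int\tilde G(\tau)e^{i\tau\xi}d\tau$, with $\tilde G$ supported in $1\le|\tau|\le2$.

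We have $\int\operatorname{sign}(\xi)G(\xi)\,d\xi=2\int\phi>0$. So we can fix $h_0\in(0,1]$ with

$$
c_1:=\int\operatorname{sign}(\xi)G(\xi)\,d\xi-2\int_{|\xi|<h_0}|G|>0 .
$$

Set $h=h_0/\lambda$ and $\sigma_\mu(dz)=G(\lambda(S-\mu))\,\psi^{\otimes N}(dz)$. Fubini's theorem and Markov's inequality give

$$
\int\Gamma_\mu(\sigma_\mu)\,d\mu=\frac{c_1}\lambda,\qquad\int\|\sigma_\mu\|\,d\mu=\frac1\lambda,
$$

$$
\int_{|\mu|>C_1N}\|\sigma_\mu\|\,d\mu\le\frac{2N+C/\lambda}{\lambda C_1N}\le\frac{c_1}{4\lambda}
$$

for large $C_1$. Since $\Gamma_\mu(\sigma_\mu)\le\|\sigma_\mu\|$, some $|\mu|\le C_1N$ satisfies

$$
\Gamma_\mu(\sigma_\mu)-\frac{c_1}2\|\sigma_\mu\|\ge\frac{c_1}{8C_1N\lambda}\ge\frac c{N\log(eN)} . \tag{9}
$$

Fix this $\mu$. With $\nu_t(dz)=e^{itz}\psi(dz)$, we can write

$$
\sigma_\mu=\int\tilde G(\tau)e^{-i\tau\lambda\mu}\,\nu_{\tau\lambda}^{\otimes N}\,d\tau .
$$

We now correct each product measure in this integral.

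*Step 2: enforcing the support.* Fix $|t|\ge\lambda$. Let $\nu^{[l]}$ be the image of $\nu_t$ under clipping to $[-a(l),a(l)]$. Decompose $\nu_t$ as the finite sum $\pi_*+\pi_0+\pi_1+\cdots$, where

$$
\pi_*=\hat\psi(t)\delta_0,\qquad\pi_0=\nu^{[0]}-\pi_*,\qquad\pi_l=\nu^{[l]}-\nu^{[l-1]}\quad(l\ge1).
$$

Every piece except $\pi_*$ has total mass zero. Also $\|\pi_*\|\le\eta$, and $\sum_{i\ge l}\|\pi_i\|\le4e^{-12l}$ for $l\ge1$.

Expand $\nu_t^{\otimes N}=\sum_s\bigotimes_j\pi_{s_j}$ over label vectors $s\in\{*,0,1,\dots\}^N$, with $*$ ordered below $0$. Call $s$ *admissible* if, for each $l\ge1$, at most $Ne^{-2l}$ of its labels are $\ge l$. On the support of an admissible term,

$$
\sum_j\Psi(|z_j|)\le N+\sum_{l\ge1}e^lNe^{-2l}\le2N .
$$

Group the inadmissible terms by the largest $l$ at which admissibility fails. Membership in a group depends only on the positions and values of the labels $\ge l$. At each other position the pieces therefore sum to $\nu^{[l-1]}$, which has norm at most 1. So the sum of the inadmissible terms has norm at most

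$$
\sum_{l\ge1}\ \sum_{m>Ne^{-2l}}\binom Nm(4e^{-12l})^m\le\sum_{l\ge1}\ \sum_{m>Ne^{-2l}}e^{-7lm}\le N^{-2}. \tag{10}
$$

Here we used $\binom Nm\le(eN/m)^m\le e^{(1+2l)m}$ and $N<me^{2l}\le e^{2lm}$.

The same computation applies to fewer than $N$ coordinates, with the thresholds $Ne^{-2l}$ unchanged. It shows that the sum of the admissible terms then has norm at most 2. If the label $*$ is excluded, the partial sums $\nu^{[l-1]}-\pi_*$ have norm at most $1+\eta$, and the bound becomes $2e^{\eta N}$.

*Step 3: controlling the marginals.* We define a permutation-invariant measure $V_t$ in two cases. Integrating out $r$ coordinates leaves $N-r=k-1$ of them. It also annihilates every term whose labels on those $r$ coordinates are not all $*$.

Suppose first that $\kappa=(\log n)/r$. Let $V_t$ be the sum of the admissible terms. Its marginal on $k-1$ coordinates has norm at most $2\eta^r=2n^{-12}$.

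Otherwise $\kappa=\log(ek/r)$. Let $V_t$ be the sum of the admissible terms with fewer than $r$ labels equal to $*$. Its marginal on $k-1$ coordinates is zero. To bound the additional terms removed, put $p=r/(ek)\le1/e$. Then $\eta=p^{12}$, $\eta N\le r$ and $eN\eta/r\le2p^{11}$. Grouping these terms by the positions of their $*$ labels bounds the norm of their sum by

$$
2e^{\eta N}\sum_{m\ge r}\binom Nm\eta^m\le4(2ep^{11})^r\le4p^{9r}\le4k^{-9}.
$$

The last step uses $p^r\le(r/k)e^{-r}\le1/k$.

In both cases, (10) gives $\|V_t-\nu_t^{\otimes N}\|\le CN^{-2}$.

*Step 4: conclusion.* Define

$$
\sigma=\operatorname{Re}\int\tilde G(\tau)e^{-i\tau\lambda\mu}\,V_{\tau\lambda}\,d\tau .
$$

Property (a) follows from Step 2 and from the fact that $\kappa\le1$ when $k\le d/2$.

We have $\|\sigma-\sigma_\mu\|\le CN^{-2}$, and the left side of (9) is 4-Lipschitz in the measure. For large $N_0$, inequality (9) therefore holds for $\sigma$ with its right side halved. This proves (c), and it shows that $\|\sigma\|\ge c/(N\log(eN))$.

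The marginal of $\sigma$ on $k-1$ coordinates has norm at most $Cn^{-12}$. Since $n>N>N_0$, this proves (b). $\square$
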